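# Sequential minimum norm interpolation in the $\ell_1(\mathbb N)$ space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study minimum norm interpolation in $\ell_1(\mathbb N)$ when the constraints arrive one at a time. Each of the successive problems has a sparse solution, but its support may change completely from one stage to the next. We ask by what factor the norm must increase if the first $t$ solutions together may use only $Kt$ coordinates, where $K>1$. A rule based on determinants keeps this factor below a constant multiple of $t^{K/(2K-2)}$, and a Gaussian construction shows that no deterministic rule has a smaller exponent. If the constraints are known in advance, the optimal exponent is $1/2$ for every $K>1$. As a consequence, we determine the optimal growth exponent of the Lebesgue constants in sequential empirical interpolation with oversampling.

*Keywords:* Minimum norm interpolation; sparsity; nested supports; empirical interpolation.

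Mathematics Subject Classification 2020: 41A05, 46B45, 68W27

## 1. Introduction

The minimum norm interpolant in $\ell_2(\mathbb N)$ is a linear combination of the sequences that define the constraints. A new constraint therefore brings one new building block, and all the old ones remain in use. Cheng and Xu [5] showed that in $\ell_1(\mathbb N)$, with constraints from $c_0$, the minimum norm interpolants are supported on a finite index set, which is read off from a dual problem. This set is computed afresh for each system of constraints. If $m$ constraints arrive in succession, the sparse solutions may together occupy on the order of $m^2$ coordinates. It is natural to ask whether a bounded number of coordinates per constraint suffices, and at what cost in norm.

For a single system of $t$ constraints, the selection of coordinates is well understood. Barvinok [3] proved that $O(t)$ coordinates serve all data within a factor $O(\sqrt t)$. Related results concern volumetric spanners [4], submatrices of large volume [11] and sampling projections [9]. These methods, like the oversampling methods of [12], treat the system as given. The standard sequential method is empirical interpolation [2]. It takes one coordinate per constraint and has the factor $2^t-1$, which can be attained [10]. Samples for growing spaces are recycled in [1], for randomized least squares with respect to a fixed measure and with logarithmic oversampling. In [17] the coordinates arrive sequentially, while the number of constraints is fixed. We know of no earlier determination of the cost of sequential selection under a linear budget.

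Our main result is that, with $K>1$ coordinates per constraint, the best factor over $m$ stages is

$$m^{K/(2K-2)}$$

up to logarithmic factors. Thus two coordinates per constraint give linear growth, and three give $m^{3/4}$. No fixed $K$ gives $\sqrt m$, although every $K>1$ does so when the constraints are known beforehand. The upper bound comes from an explicit rule that does not look at the data. The lower bound comes from a volume estimate that holds simultaneously for all staircase-shaped parts of one Gaussian matrix.

Section 2 formulates the problem. The rule is constructed in Sec. 3, and its exponent is shown to be optimal in Sec. 4. Section 5 treats constraints known in advance, as well as budgets that grow with $m$. An example is given in Sec. 6.

## 2. The Sequential Interpolation Problem

In this section, we define the quantities to be estimated and give a sufficient condition for a set of coordinates to support a good interpolant. All scalars are real.

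Let $\mathbf a_1,\dots,\mathbf a_m\in c_0$ be linearly independent, and let $y_1,\dots,y_m\in\mathbb R$. For $S\subset\mathbb N$ and $1\le t\le m$, put

$$\mu_t(S):=\inf\{\|\mathbf x\|_1:\operatorname{supp}\mathbf x\subset S,\ \langle\mathbf a_s,\mathbf x\rangle=y_s\text{ for }1\le s\le t\},$$

with $\inf\emptyset=\infty$. The value $\mu_t:=\mu_t(\mathbb N)$ is attained [5, Proposition 2.1].

For real $K\ge1$, a *$K$-chain* is a sequence of sets

$$\emptyset=S_0\subset S_1\subset\dots\subset S_m\subset\mathbb N,\qquad |S_t|\le Kt.$$

Its *loss* is $\max_{t\le m}\mu_t(S_t)/\mu_t$, where $0/0:=1$. A *sequential rule* produces a $K$-chain in which $S_t$ is a function of $m$ and of $(\mathbf a_s,y_s)_{s\le t}$.

Let $\Gamma(m,K)$ be the infimum, over sequential rules, of the supremum of the loss over all constraints and data. Let $\Gamma_0(m,K)$ be the corresponding quantity when the chain may depend on the whole problem. Then $1\le\Gamma_0(m,K)\le\Gamma(m,K)$. For $K>1$ we write

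$$\theta:=\frac1{K-1},\qquad \gamma:=\frac{1+\theta}2=\frac K{2K-2}.$$

Let $V_t:=\operatorname{span}\{\mathbf a_1,\dots,\mathbf a_t\}$ and $V_0:=\{0\}$. Denote by $\|\cdot\|_{p,S}$ the $\ell_p$ norm of the restriction of a sequence to $S$, and set

$$d_t(S):=\min_{\mathbf f\in V_{t-1}}\|\mathbf a_t-\mathbf f\|_{\infty,S},\qquad d_t:=d_t(\mathbb N)>0.$$

By the Hahn–Banach theorem,

$$d_t(S)=\max\{\langle\mathbf a_t,\mathbf x\rangle:\operatorname{supp}\mathbf x\subset S,\ \|\mathbf x\|_1\le1,\ \mathbf x\perp V_{t-1}\}.\tag{2.1}$$

At stage $t$, the $k$th column of the system is $\mathbf v_k:=(a_{1,k},\dots,a_{t,k})^T$. For finite $S$, let

$$\delta_t(S):=\min_{\mathbf f\in V_{t-1}}\|\mathbf a_t-\mathbf f\|_{2,S},\qquad M_t(S):=\sum_{k\in S}\mathbf v_k\mathbf v_k^T.$$

The empty matrix $M_0(S)$ is regarded as invertible, with determinant $1$. When $M_t(S)$ is invertible, the *leverage* of an index $k\in\mathbb N$ is

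$$\lambda_t(k,S):=\mathbf v_k^TM_t(S)^{-1}\mathbf v_k=\max\{f_k^2:\mathbf f\in V_t,\ \|\mathbf f\|_{2,S}\le1\}.\tag{2.2}$$

The following lemma is standard. Its second part is Maurey's sampling argument [13].

**Lemma 2.1.** *Suppose that $M_t(S)$ is invertible and $\lambda_t(k,S)\le\Lambda$ for all $k\in\mathbb N$. Then the following hold for all data.*

(a) *$\mu_t(S)\le\sqrt{|S|\Lambda}\,\mu_t$.*

(b) *For each integer $n\ge1$ there is a set $T$ with $|T|\le n$ and $\mu_t(S\cup T)\le(1+\sqrt{|S|\Lambda/n})\,\mu_t$.*

**Proof.** For $\mathbf w\in\mathbb R^t$, put $|\mathbf w|_S:=(\mathbf w^TM_t(S)^{-1}\mathbf w)^{1/2}$. The vector supported on $S$ with entries $\mathbf v_k^TM_t(S)^{-1}\mathbf w$ interpolates $\mathbf w$. Its $\ell_2$ norm is $|\mathbf w|_S$, so its $\ell_1$ norm is at most $\sqrt{|S|}\,|\mathbf w|_S$.

Let $\mathbf x$ be a minimum norm interpolant of $\mathbf y:=(y_1,\dots,y_t)^T$, which we may assume to be nonzero. Since $\mathbf y=\sum_kx_k\mathbf v_k$, we have $|\mathbf y|_S\le\sqrt\Lambda\,\mu_t$. This proves (a).

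For (b), let $\mathbf x'$ be the average of $n$ independent random vectors, each equal to $\mu_t\operatorname{sign}(x_k)\mathbf e_k$ with probability $|x_k|/\mu_t$. Then $\|\mathbf x'\|_1\le\mu_t$. The vector $\mathbf y':=\sum_kx_k'\mathbf v_k$ has mean $\mathbf y$, and $\mathbb E|\mathbf y-\mathbf y'|_S^2\le\Lambda\mu_t^2/n$. Fix an outcome satisfying this bound, put $T:=\operatorname{supp}\mathbf x'$, and add to $\mathbf x'$ the above interpolant of $\mathbf y-\mathbf y'$. □

## 3. A Sequential Selection Rule

This section is devoted to the upper bound. We add columns of large leverage and count them by means of a determinant. That device is familiar in a fixed dimension [4, 11, 17]. Here we must also control the determinant when the dimension increases.

We begin with three elementary facts. Gram–Schmidt orthogonalization gives

$$\det M_t(S)=\prod_{s=1}^t\delta_s(S)^2\le|S|^t\prod_{s=1}^td_s^2.\tag{3.1}$$

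If $M_t(S)$ is invertible, then adjoining an index $k\notin S$ multiplies its determinant by $1+\lambda_t(k,S)$, and deleting an index $k\in S$ multiplies it by $1-\lambda_t(k,S)$. Finally, the leverages of the indices in $S$ are at most $1$ and have sum $t$.

**Lemma 3.1.** *Let $0\le t<t'$, and let $M_t(S)$ be invertible. For $t<i\le t'$, let $\mathbf r_i\in\mathbf a_i+V_t$ be orthogonal to $V_t$ in $\ell_2(S)$. Then every $T\subset\mathbb N$ with $|T|=t'-t$ satisfies*

$$\det M_{t'}(S\cup T)\ge\det M_t(S)\cdot\big(\det[r_{i,k}]_{t<i\le t',\,k\in T}\big)^2.$$

**Proof.** Replacing the rows $\mathbf a_i$ by $\mathbf r_i$ does not change the determinant on the left. After this replacement the $k$th column is $(\mathbf v_k,\mathbf w_k)$, where $\mathbf v_k\in\mathbb R^t$ and $\mathbf w_k:=(r_{i,k})_i$. The Gram matrix over $S$ is now block diagonal, with blocks $M_t(S)$ and $\sum_{k\in S}\mathbf w_k\mathbf w_k^T$.

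Consequently, the Gram matrix over $S\cup T$ dominates $BB^T$ in the positive semidefinite order, where

$$B:=\begin{bmatrix}M_t(S)^{1/2}&(\mathbf u_k)_{k\in T}\\0&(\mathbf w_k)_{k\in T}\end{bmatrix},\qquad
\mathbf u_k:=\begin{cases}\mathbf v_k,&k\notin S,\\0,&k\in S.\end{cases}$$

The matrix $B$ is square and block triangular. Taking determinants proves the lemma. □

We now describe the rule. Fix $K>1$ and define the thresholds

$$\Lambda_i:=\big(e(1+\theta)i\big)^\theta>1,\qquad i=1,2,\dots.$$

Start with $S=\emptyset$ and a counter $E=0$. When $\mathbf a_t$ arrives, proceed as follows.

**Step 1:** Find $\mathbf r\in\mathbf a_t+V_{t-1}$ orthogonal to $V_{t-1}$ in $\ell_2(S)$. Adjoin to $S$ an index at which $|r_k|$ is largest. We call it the *pivot*; it may already belong to $S$.

**Step 2:** As long as some index $k$ satisfies $\lambda_t(k,S)>\Lambda_{E+1}$, adjoin it to $S$ and increase $E$ by one.

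**Step 3:** Put $S_t:=S$.

Whenever there is a choice, we take the smallest eligible index. Step 1 alone is the empirical interpolation method of [2].

**Theorem 3.2.** *For every $K>1$, this rule produces a $K$-chain. It uses neither $m$ nor the data, and for all $t$ and all data,*

$$\mu_t(S_t)\le\big(e(1+\theta)\big)^{\theta/2}(Kt)^\gamma\,\mu_t.$$

**Proof.** We compare a lower bound for the determinant with (3.1). The pivot exists because $\mathbf r\in c_0$. Since $\|\mathbf r\|_\infty\ge d_t$, Lemma 3.1 shows that Step 1, together with the passage from $M_{t-1}$ to $M_t$, multiplies the determinant by at least $d_t^2$. In particular, the matrix stays invertible.

An index taken in Step 2 has leverage greater than $1$, so it is new. The $i$th such index multiplies the determinant by more than $\Lambda_i$. At every moment of Step 2 in stage $t$, we therefore have $|S|\le t+E$ and

$$\prod_{i=1}^E\Lambda_i\prod_{s=1}^td_s^2\le\det M_t(S)\le(t+E)^t\prod_{s=1}^td_s^2.$$

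For $E\ge1$, the inequality $E!\ge(E/e)^E$ yields

$$\big((1+\theta)E\big)^{\theta E}\le(t+E)^t.$$

If $\theta E>t$, then both the base and the exponent on the left exceed those on the right, which is impossible. Thus $E\le(K-1)t$ throughout. It follows that Step 2 terminates and that $|S_t|\le Kt$.

At termination $E+1\le Kt$, and so

$$\lambda_t(k,S_t)\le\big(e(1+\theta)Kt\big)^\theta\qquad\text{for all }k.\tag{3.2}$$

Lemma 2.1(a) completes the proof. □

## 4. Optimality of the Exponent

In this section, we show that no sequential rule improves on $\gamma$. We present the rule with Gaussian rows that have been set to zero on the coordinates already chosen. On the chosen coordinates, the system then has a staircase shape. Square triangular Gaussian matrices are exponentially ill-conditioned [15]. We need a rectangular estimate with the exact exponent, valid for every staircase that the rule might produce.

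We shall use the theorem of Kashin [8] and Garnaev and Gluskin [7] in the following Gaussian form. It also follows from the escape theorem in [14, Sec. 9.4].

**Proposition 4.1.** *There are absolute constants $c,C>0$ with the following property. Let $n<N$, and let $W$ be an $n\times N$ matrix with independent standard normal entries. With probability at least $1-2e^{-cn}$,*

$$\|\mathbf x\|_2\le C\sqrt{(\log N)/n}\,\|\mathbf x\|_1\qquad\text{for all }\mathbf x\in\ker W.$$

For the rest of this section, $K>1$ is fixed and $m$ is sufficiently large. The letters $c,C$ denote positive constants that depend only on $K$ and may change from line to line. Put

$$\tau:=\log m,\quad N:=m^3,\quad m_0:=\lceil m/\tau\rceil,\quad L:=2\lceil\tau^3\rceil,\quad K':=K(1+4/\tau).$$

Write $[N]:=\{1,\dots,N\}$. Let $J=2^hL$, where $h$ is the largest integer for which $2^hL\le m_0$.

A *staircase of length $j$* consists of an integer $t$ with $j\le t\le m$ and sets

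$$Y_0\subset Y_1\subset\dots\subset Y_{j-1}\subset[N],\qquad i+1\le|Y_i|\le K'(i+1).$$

Given $\mathbf g_1,\dots,\mathbf g_m\in\mathbb R^N$, the *rows* of the staircase are the vectors $\mathbf b_i$, $0\le i<j$, that agree with $\mathbf g_{t-i}$ on $Y_i$ and vanish elsewhere.

**Lemma 4.2.** *There exist $\mathbf g_1,\dots,\mathbf g_m\in\mathbb R^N$ with the following properties.*

(a) *If $\mathbf x\perp\mathbf g_1,\dots,\mathbf g_{m_0}$, then $\|\mathbf x\|_2\le C\tau m^{-1/2}\|\mathbf x\|_1$.*

(b) *If $|S|\le Km$ and $\mathbf c\in\mathbb R^m$, then $\|\sum_sc_s\mathbf g_s\|_{\infty,[N]\setminus S}\ge\frac12\|\mathbf c\|_2$.*

(c) *Every staircase of length $J$ has a row $\mathbf b_i$ whose Euclidean distance from $\operatorname{span}\{\mathbf b_{i+1},\dots,\mathbf b_{J-1}\}$ is at most $C\tau^{2+2\theta}m^{-\theta/2}$.*

**Proof.** Let the $\mathbf g_s$ be the rows of an $m\times N$ standard Gaussian matrix $G$. We show that each property holds with probability tending to one. For (a), this is Proposition 4.1.

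We next verify (b). In the Frobenius norm, $\mathbb E\|N^{-1}GG^T-\mathrm{Id}\|_F^2\le2/m$. Together with the Gaussian tail bound, this shows that, with probability tending to one,

$$GG^T\succeq\tfrac N2\,\mathrm{Id},\qquad\max_{s,k}g_{s,k}^2\le10\tau.\tag{4.1}$$

The squares of the entries of $\sum_sc_s\mathbf g_s$ then have sum at least $N\|\mathbf c\|_2^2/2$. The indices in $S$ contribute at most $10Km^2\tau\|\mathbf c\|_2^2\le N\|\mathbf c\|_2^2/4$. This gives (b).

To prove (c), we follow the volume spanned by $L$ rows at once. This volume is concentrated enough to allow a union bound over staircases, one scale at a time.

First fix a staircase. Its rows are independent random vectors, and they are almost surely linearly independent because $|Y_i|\ge i+1$. Writing $\operatorname{Gram}$ for the Gram determinant, with value $1$ on the empty list, define

$$\Delta_j:=\frac{\operatorname{Gram}(\mathbf b_0,\dots,\mathbf b_{j-1})}{\operatorname{Gram}(\mathbf b_L,\dots,\mathbf b_{j-1})}
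=\prod_{i=0}^{L-1}\operatorname{dist}^2\big(\mathbf b_i,\operatorname{span}\{\mathbf b_{i+1},\dots,\mathbf b_{j-1}\}\big)\tag{4.2}$$

for $j$ between $L$ and the length of the staircase. Then

$$\beta_j:=\frac{\Delta_{j+1}}{\Delta_j}
=\frac{\operatorname{dist}^2(\mathbf b_j,\operatorname{span}\{\mathbf b_0,\dots,\mathbf b_{j-1}\})}{\operatorname{dist}^2(\mathbf b_j,\operatorname{span}\{\mathbf b_L,\dots,\mathbf b_{j-1}\})}.$$

Condition on $\mathbf b_0,\dots,\mathbf b_{j-1}$. The two spans are nested subspaces of $\mathbb R^{Y_j}$ of dimensions $j$ and $j-L$, and $\mathbf b_j$ is standard Gaussian in $\mathbb R^{Y_j}$. Hence $\beta_j$ has the law of $X/(X+X')$, where $X$ and $X'$ are independent chi-square variables with $p:=|Y_j|-j\ge1$ and $L$ degrees of freedom. This is the beta law with parameters $p/2$ and $L/2$.

Put $q_j:=(K'-1)j+K'+L$, so that $p+L\le q_j$. Since $L$ is even, for every $u>0$ we obtain

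$$\mathbb E[\beta_j^u\mid\mathbf b_0,\dots,\mathbf b_{j-1}]
=\prod_{l=0}^{L/2-1}\frac{p/2+l}{p/2+l+u}
\le\Big(1+\frac{2u}{q_j}\Big)^{-L/2}
\le\exp\Big(-Lu\Big(\frac1{q_j}-\frac u{q_j^2}\Big)\Big).\tag{4.3}$$

The last step uses $\log(1+x)\ge x-x^2/2$ for $x\ge0$.

Now let $I\in\{L,2L,4L,\dots,J/2\}$, consider a staircase of length $2I$, and take $u:=I/\tau$. For $I\le j<2I$,

$$(K-1)j\le q_j\le(K-1)j\,(1+C/\tau+CL/I).$$

Since $\sum_{j=I}^{2I-1}1/j\ge\log2$, it follows that

$$\sigma_I:=\sum_{j=I}^{2I-1}\Big(\frac1{q_j}-\frac u{q_j^2}\Big)\ge\theta\log2-\frac C\tau-\frac{CL}I.\tag{4.4}$$

Successive conditioning in (4.3) gives $\mathbb E(\Delta_{2I}/\Delta_I)^u\le e^{-Lu\sigma_I}$. By Markov's inequality, for any $C_1>0$ the estimate

$$\Delta_{2I}/\Delta_I\le\exp\big(-L(\sigma_I-C_1/\tau)\big)\tag{4.5}$$

fails with probability at most $e^{-C_1Lu/\tau}\le e^{-C_1I\tau}$.

A staircase of length $2I$ is specified by $t$ and by at most $2K'I$ pairs $(k,i)$, where $i$ is the first index with $k\in Y_i$. Thus there are at most $m(Nm+1)^{2K'I}\le e^{C_2I\tau}$ such staircases, with $C_2$ depending only on $K$. Take $C_1:=C_2+1$. With probability tending to one, (4.5) then holds for all the values of $I$ and all staircases of length $2I$.

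Assume this event and (4.1), and consider any staircase of length $J$. Its initial segments are staircases, so we may multiply (4.5) over the $h\le2\tau$ values of $I$. The error terms in (4.4) and (4.5) have bounded sum. Therefore

$$(\Delta_J/\Delta_L)^{1/L}\le C(L/J)^\theta\le C(\tau^4/m)^\theta.$$

Hadamard's inequality and (4.1) give $\Delta_L^{1/L}\le10K'L\tau\le C\tau^4$. Hence one of the $L$ factors of $\Delta_J$ in (4.2) is at most $C\tau^{4+4\theta}m^{-\theta}$. This proves (c). □

The next lemma chooses the datum $y_t$ before the rule selects $S_t$.

**Lemma 4.3.** *Let $\mathbf a_1,\dots,\mathbf a_t$ be linearly independent and supported in $[N]$, and let $y_1,\dots,y_{t-1}$ be given. If $y_t$ is sufficiently large, then*

$$\frac{\mu_t(S)}{\mu_t}\ge\frac{d_t}{4\,d_t(S)}\qquad\text{for every }S\subset\mathbb N,$$

*where the right side is $\infty$ if $d_t(S)=0$.*

**Proof.** It suffices to consider the finitely many sets $S\subset[N]$. For each of them, choose $\mathbf a_t-\sum_{s<t}c_s\mathbf a_s$ attaining $d_t(S)$. When $y_t$ is large, every interpolant $\mathbf x$ supported on $S$ satisfies

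$$\frac{y_t}2\le y_t-\sum_{s<t}c_sy_s\le d_t(S)\|\mathbf x\|_1.$$

On the other hand, (2.1) provides $\mathbf z\perp V_{t-1}$ with $\langle\mathbf a_t,\mathbf z\rangle=1$ and $\|\mathbf z\|_1\le1/d_t$. Adding $y_t\mathbf z$ to a fixed interpolant of $(y_1,\dots,y_{t-1},0)$ shows that $\mu_t\le2y_t/d_t$ for large $y_t$. The two bounds give the claim. □

We can now prove the main theorem.

**Theorem 4.4.** *For every $K>1$ there are constants $c,C>0$ such that, for all $m\ge2$,*

$$c\,\frac{m^{K/(2K-2)}}{(\log m)^{3+2/(K-1)}}\le\Gamma(m,K)\le C\,m^{K/(2K-2)}.$$

**Proof.** The upper bound is Theorem 3.2. For the lower bound we may assume that $m$ is large, since $\Gamma\ge1$. Given a sequential rule, we first construct a problem and then locate a stage at which the loss is large.

Take the vectors of Lemma 4.2, extended by zeros. For $s\le m_0$, put $\mathbf a_s:=\mathbf g_s$. For $s>m_0$, let $\mathbf a_s$ vanish on the set $S_{s-1}$ already produced by the rule and agree with $\mathbf g_s$ elsewhere. Off $S_{s-1}$, the rows $\mathbf a_1,\dots,\mathbf a_s$ coincide with $\mathbf g_1,\dots,\mathbf g_s$. Property (b) therefore gives $d_s\ge1/2$, and in particular the rows are linearly independent. Choose $y_s$ by Lemma 4.3, and let the rule produce $S_s$. Since the rule is deterministic, this recursion defines a fixed problem.

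For $s>m_0$, the space $V_{s-1}$ contains $\mathbf g_1,\dots,\mathbf g_{m_0}$. Let $\mathbf x$ attain the maximum in (2.1) for $d_s(S_s)$; it may be taken to be supported in $[N]$. By the Cauchy–Schwarz inequality and property (a),

$$d_s(S_s)=\langle\mathbf a_s,\mathbf x\rangle\le\delta_s(S_s)\|\mathbf x\|_2\le C\tau m^{-1/2}\delta_s(S_s).\tag{4.6}$$

Next choose $t\in\{0,\dots,m\}$ minimizing $|S_t|-K't$. Comparison with the value at $m$ gives $-K't\le(K-K')m$, whence

$$t\ge\frac{4m}{\tau+4}\ge2m_0.$$

Comparison with the earlier values shows that the increasing sets

$$Y_i:=(S_t\setminus S_{t-i-1})\cap[N],\qquad0\le i<J,$$

satisfy $|Y_i|\le K'(i+1)$. Since $t-i>m_0$, the restriction of $\mathbf a_{t-i}$ to $S_t$ is the vector $\mathbf b_i$ that agrees with $\mathbf g_{t-i}$ on $Y_i$ and vanishes elsewhere.

If $|Y_j|\le j$ for some $j<J$, then $\mathbf b_0,\dots,\mathbf b_j$ are linearly dependent, so one of them lies in the span of its successors. Otherwise we have a staircase, and property (c) applies. In both cases there is an $i<J$ such that $s:=t-i$ satisfies

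$$\delta_s(S_s)\le\delta_s(S_t)\le\operatorname{dist}\big(\mathbf b_i,\operatorname{span}\{\mathbf b_{i+1},\dots,\mathbf b_{J-1}\}\big)\le C\tau^{2+2\theta}m^{-\theta/2}.$$

Combining this with (4.6) and $d_s\ge1/2$, we obtain

$$\frac{d_s}{d_s(S_s)}\ge c\,\tau^{-3-2\theta}m^{(1+\theta)/2}.\tag{4.7}$$

The choice of $y_s$ now gives the stated lower bound for the loss. □

The same arguments apply to empirical interpolation with oversampling.

**Corollary 4.5.** *Let $K>1$ and let $\Omega$ be a compact space. Suppose that linearly independent functions $\mathbf a_1,\mathbf a_2,\dots\in C(\Omega)$ are revealed one at a time. Nested sets $S_t\subset\Omega$ with $|S_t|\le Kt$ can be chosen sequentially so that the least squares projection $P_t:C(\Omega)\to V_t$ with nodes $S_t$ has norm at most $Ct^\gamma$.*

*Conversely, let $m$ be large and let $\Omega$ have $m^3$ points. For every deterministic sequential choice with this budget, there are functions and a stage $s\le m$ at which every projection onto $V_s$ using only the values on $S_s$ has norm at least $c\,m^\gamma(\log m)^{-3-2\theta}$.*

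**Proof.** The construction in Sec. 3 works with points of $\Omega$ in place of indices and with arbitrary tie-breaking, since the maximum in Step 1 is attained. If $\Lambda$ denotes the bound in (3.2), then (2.2) gives

$$\|P_t\mathbf f\|_\infty\le\sqrt\Lambda\,\|P_t\mathbf f\|_{2,S_t}\le\sqrt{\Lambda|S_t|}\,\|\mathbf f\|_\infty.$$

For the converse, use the rows and the stage $s$ of the preceding proof. Let $\mathbf f\in\mathbf a_s+V_{s-1}$ attain $d_s(S_s)$. A projection of the stated kind maps $\mathbf f\,1_{S_s}$, which has norm $d_s(S_s)$, to $\mathbf f$, which has norm at least $d_s$. Now apply (4.7). □

## 5. Known Constraints and Large Budgets

In this section, we show that the excess of $\gamma$ over $1/2$ is caused entirely by ignorance of the future constraints. We also show that it disappears under a logarithmic budget. We start with lower bounds that apply to every chain.

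**Proposition 5.1.** *There is an absolute constant $c>0$ such that, for all $m\ge2$ and $K\ge1$,*

$$\Gamma_0(m,K)\ge c\max\Big\{\frac{\sqrt m}K,\ \sqrt{\frac m{K\log m}}\Big\}.$$

**Proof.** We may assume that $m$ is large. Suppose that $H\subset\mathbb R^{m^2}$ is a subspace of codimension $n\le m/2$ such that

$$\|\mathbf x\|_{1,T}\le\eta\|\mathbf x\|_1\qquad\text{for all }\mathbf x\in H\text{ and }|T|\le2K.$$

We first show that $\Gamma_0(m,K)\ge1/(2\eta)$, and then exhibit two such subspaces.

Let $\mathbf a_1,\dots,\mathbf a_n$ be a basis of $H^\perp$, with zero data. Choose $m-n$ disjoint blocks of $n+1$ indices in $\{1,\dots,m^2\}$. The $s$th block supports some $\mathbf z_s\in H$ with $\|\mathbf z_s\|_1=1$. Put $\mathbf a_{n+s}:=\operatorname{sign}\mathbf z_s$ and $y_{n+s}:=2^s$. Pairing with the vectors $\mathbf z_s$ shows that the $m$ rows are linearly independent. The interpolant $\sum_{i\le s}2^i\mathbf z_i$ shows that $\mu_{n+s}<2^{s+1}$.

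For any $K$-chain, some block, say the $s$th, meets $S_m$ in at most $Km/(m-n)\le2K$ indices. An interpolant at stage $n+s$ supported on $S_m$ belongs to $H$, and so it satisfies $2^s\le\eta\|\mathbf x\|_1$. The loss is therefore at least $1/(2\eta)$.

Proposition 4.1, with $n=\lfloor m/2\rfloor$, provides a subspace with $\eta\le C\sqrt{K(\log m)/m}$. For the other bound we use DeVore's matrices [6]. Take a prime $p$ with $\sqrt{m/8}\le p\le\sqrt{m/2}$. Since $m^2\le p^5$, there are $m^2$ distinct polynomials of degree at most $4$ over $\mathbb F_p$. Let $H$ be the kernel of the matrix whose columns are the indicators of their graphs in $\mathbb F_p^2$. Each graph has $p$ points, and two distinct graphs share at most four. Hence $p|x_k|\le4\|\mathbf x\|_1$ for all $\mathbf x\in H$ and all $k$, and we may take $\eta=8K/p$. □

The proof uses only the size of $S_m$. Thus a bounded loss can require on the order of $m^2/\log m$ coordinates in total, even with full knowledge of the problem.

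**Theorem 5.2.** *For every $K>1$ there are constants $c,C>0$ such that, for all $m\ge2$,*

$$c\sqrt m\le\Gamma_0(m,K)\le C\sqrt m.$$

**Proof.** Only the upper bound remains. We process the rows in blocks of geometrically increasing length. Put

$$\varepsilon:=(K-1)/2,\qquad b:=(1+\varepsilon)^2/\varepsilon,\qquad\Lambda:=2\cdot8^{b/\varepsilon}.$$

Let $n_0:=0$ and $n_l:=\min\{m,\lfloor(1+\varepsilon)(n_{l-1}+1)\rfloor\}$, stopping when $m$ is reached. Before the last block, $n_l+1\ge(1+\varepsilon)(n_{l-1}+1)$. Summing a geometric series, we find that for $n_{l-1}<t\le n_l$,

$$n_l\le(1+\varepsilon)t,\qquad\sum_{i=1}^ln_i\le bt.\tag{5.1}$$

Start with $S=\emptyset$. In block $l$, apply Lemma 3.1 with the dimensions $n_{l-1}$ and $n_l$, and adjoin a set $T$ for which the squared minor of the residuals has its largest value $w_l$. This maximum exists and is positive, because the residuals are linearly independent elements of $c_0$. Then adjoin, one at a time, indices with $\lambda_{n_l}(k,S)>\Lambda$ for as long as there are any. Let $E$ count these additional indices over all blocks so far.

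Let $D_n$ be the largest squared $n\times n$ minor of the first $n$ rows, with $D_0:=1$. Passing to the residuals does not change the minors of order $n_l$. Laplace expansion therefore gives

$$D_{n_l}\le\binom{n_l}{n_{l-1}}^2D_{n_{l-1}}w_l\le4^{n_l}D_{n_{l-1}}w_l.$$

At any moment after $T$ is adjoined in block $l$, Lemma 3.1 and (5.1) now yield

$$\det M_{n_l}(S)\ge\Lambda^E\prod_{i=1}^lw_i\ge\Lambda^E4^{-bt}D_{n_l}.$$

The Cauchy–Binet formula gives $\det M_{n_l}(S)\le2^{|S|}D_{n_l}\le2^{bt+E}D_{n_l}$. Hence $(\Lambda/2)^E\le8^{bt}$, that is, $E\le\varepsilon t$.

The block thus terminates with $|S|\le n_l+E\le Kt$ for every $t$ in it. Use this set as $S_t$ for all such $t$. By (2.2), $\lambda_t(k,S)\le\lambda_{n_l}(k,S)\le\Lambda$, and Lemma 2.1(a) gives $\mu_t(S_t)\le\sqrt{K\Lambda t}\,\mu_t$. □

**Theorem 5.3.** *There is an absolute constant $c>0$ such that, for $m\ge2$ and $K\ge2\log_2(4m)$,*

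$$c\sqrt{\frac m{K\log m}}\le\Gamma_0(m,K)\le\Gamma(m,K)\le1+5\sqrt{\frac mK}.$$

**Proof.** The lower bound is in Proposition 5.1. For the upper bound we maintain a working set $A$, with $|A|\le2t$ at stage $t$, by exchanges of the kind used in [4].

At stage $t$, apply Step 1 of Sec. 3 to $A$. Then repeat the following round for as long as some index has $\lambda_t(k,A)>3$: adjoin this index, and if the size becomes $2t+1$, delete an index of smallest leverage. The deleted index has leverage at most $t/(2t+1)<1/2$. Each round therefore at least doubles the determinant. By (3.1), the total number $E$ of rounds up to stage $t$ satisfies $2^E\le(2t)^t$.

When the rounds end, apply Lemma 2.1(b) to $A$ with $n=\lfloor K/2\rfloor\ge K/3$, obtaining a set $T_t$. Let $S_t$ consist of $T_1\cup\dots\cup T_t$ and all indices that have belonged to $A$ so far. Then

$$|S_t|\le Kt/2+t+t\log_2(2t)\le Kt,$$

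and $\mu_t(S_t)\le(1+\sqrt{18t/K})\,\mu_t$. □

**Remark 5.4.** We have not determined whether the logarithmic factors in Theorems 4.4 and 5.3 can be removed. The rows in the proof of Theorem 4.4 depend on the earlier choices of the rule, so that proof does not cover a randomized rule facing a problem fixed beforehand. Also, our budget is cumulative. The lower bounds remain valid if at most $K$ coordinates may be added at each stage, but our upper bounds are not claimed under that restriction.

## 6. Example

We illustrate the effect of Step 2 on a system modeled on Wilkinson's example for partial pivoting [16]. For $1\le s\le m$, where $m\ge3$, let

$$a_{s,k}:=\begin{cases}1,&k=s,\\-1,&s<k\le m+1,\\0,&\text{otherwise},\end{cases}\qquad y_s:=-1.$$

The vector $\mathbf e_{m+1}$ is a minimum norm interpolant at every stage, and $\mu_t=1$.

Suppose first that only Step 1 is used. The row $\mathbf a_t$ vanishes on $\{1,\dots,t-1\}$, so it is its own residual, and the pivot is $t$. The unique interpolant supported on $\{1,\dots,t\}$ is

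$$\mathbf x=-(2^{t-1},2^{t-2},\dots,1,0,0,\dots),$$

which has norm $2^t-1$.

Now use the full rule with $K=2$. Its first threshold is $\Lambda_1=2e\approx5.44$. While $S=\{1,\dots,t\}$, each index $k$ with $t<k\le m+1$ has leverage $\|\mathbf x\|_2^2=(4^t-1)/3$. These leverages are $1$, $5$ and $21$ at the first three stages. Step 2 therefore acts for the first time at stage $3$. It adjoins the index $4$, and the norm at that stage falls from $7$ to $1$.

At every stage, Theorem 3.2 bounds the norm by $2\sqrt{2e}\,t<4.7\,t$. For $t=20$ this is less than $94$, whereas Step 1 alone gives $1{,}048{,}575$. By Theorem 4.4, no sequential rule with two coordinates per constraint improves this linear guarantee by more than a power of the logarithm.
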